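# Sharp Orders for the Rate of Convergence of the SOR Method in Terms of the Unscaled Condition Number

Claude

*Autonomous unpublished manuscript*

Let $G$ be a real symmetric positive semidefinite $n\times n$ matrix with positive diagonal, and let $\kappa$ be the ratio of its largest eigenvalue to its smallest nonzero eigenvalue. We study the SOR method for a consistent system $Gx=b$, with the unknowns visited in their given order and one relaxation parameter from $(0,2)$ per sweep. When the diagonal is constant, $O(\kappa\log n)$ sweeps per digit of accuracy are known to suffice. We show that this bound fails for general diagonals and determine the correct worst-case orders for large $n$. The order is $\kappa n^{1/2}$ with the best fixed parameter and $\kappa n^{1/3}$ with the best sequence of parameters. Both results hold for every $\kappa\ge1$, hence even for orthogonal projectors. The second order is caused by singularity. For positive definite matrices a randomized sequence achieves $O(\kappa\log^3n)$, whereas for $\kappa\ge n$ a single zero eigenvalue can force order $\kappa n^{1/3}$.

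## 1. Introduction

Consider a consistent linear system

$$Gx=b,\tag{1}$$

where $G\in\mathbb R^{n\times n}$, $n\ge2$, is symmetric and positive semidefinite and has positive diagonal entries $d_1,\dots,d_n$. Write $G=D-L-L^T$, with $D$ diagonal and $L$ strictly lower triangular. One sweep of the SOR method is the map

$$x\mapsto x-B_w^{-1}(Gx-b),\qquad B_w=D/w-L,\qquad 0<w<2.\tag{2}$$

Let $\alpha$ be the largest eigenvalue of $G$, let $\beta$ be its smallest nonzero eigenvalue, and put $\kappa=\alpha/\beta$. Richardson's iteration needs $O(\kappa)$ steps to reduce the error by a fixed factor. We ask how close SOR can come to this count when its relaxation is chosen as well as possible.

It is convenient to pass to Kaczmarz's method. Factor $G=AA^T$, where $A\in\mathbb R^{n\times r}$ has rank $r$, and let $\hat x$ solve (1). The Euclidean norm of $y=A^T(x-\hat x)$ is the energy seminorm of the error, and a sweep multiplies $y$ by

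$$F_w=I-A^TB_w^{-1}A.\tag{3}$$

The eigenvalues of $F_w$ are those eigenvalues of the SOR iteration matrix that differ from 1; see [1]. If the sweeps use the parameters $w_1,w_2,\dots$, we put

$$Q_k=F_{w_k}\cdots F_{w_1},\qquad \eta=\limsup_{k\to\infty}\|Q_k\|^{1/k}.\tag{4}$$

For a fixed parameter, the convergence factor $\eta$ is the spectral radius $\rho(F_w)$.

*Remark 1.* By the *sweep count* we mean $1/(1-\eta)$. Unmarked norms are Euclidean or spectral. The letters $C$ and $n_0$ denote absolute constants, which we do not try to optimize.

The standard estimate goes back to Oswald [5] for definite matrices and to Oswald and Zhou [6, 7] for semidefinite ones. Dax [1] gave a direct derivation and stated it, for matrices with any positive diagonal, in the form

$$\min_w\rho(F_w)^2\le1-\frac1{\kappa(2+\log_2n)}.\tag{5}$$

His proof first replaces $G$ by $D^{-1/2}GD^{-1/2}$. This preserves $\rho(F_w)$, but it changes the condition number. The proof therefore establishes (5) with the condition number $\hat\kappa$ of the scaled matrix. Since $\hat\kappa\le n\kappa$, it yields the sweep count $O(\kappa n\log n)$ in general.

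Other estimates also depend on the scaling. For $w=1$, Sun and Ye [8] bound the sweep count by $O(\kappa n\,d_{\rm avg}/d_{\min})$, where $d_{\rm avg}$ and $d_{\min}$ are the average and the smallest diagonal entry. They show that order $\kappa n$ is attained. The recent contraction bounds of Yu and Diakonikolas [9], also for $w=1$, are expressed through the row-normalized matrix.

We show that (5) is false with the condition number of $G$ itself, and we find what replaces it. For every $\kappa\ge1$ and $n\ge8$, the worst case over matrices of order $n$ and condition number $\kappa$ satisfies

$$1-\frac{88}{\kappa\sqrt n}\ \le\ \sup_G\min_w\rho(F_w)\ \le\ 1-\frac1{4\kappa\sqrt n}.\tag{6}$$

In the example behind the left inequality, different parts of the matrix need different parameters. One may therefore hope to recover (5), up to logarithms, by changing $w$ between sweeps. Our main result is that this works for definite matrices and fails for semidefinite ones. The table gives the worst-case sweep counts for $n\ge n_0$.

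| Class of matrices | Best fixed parameter | Best sequence of parameters |
|---|---|---|
| Semidefinite, any $\kappa\ge1$ | $\Theta(\kappa n^{1/2})$ | $\Theta(\kappa n^{1/3})$ |
| Exactly one zero eigenvalue, $\kappa\ge n$ | $\Theta(\kappa n^{1/2})$ | $\Theta(\kappa n^{1/3})$ |
| Definite, $\kappa\ge n$ | $\Theta(\kappa n^{1/2})$ | $O(\kappa\log^3n)$ |

The lower bounds allow the parameters to depend on $G$ and on the iterates. The upper bounds use only $n$, except for the last entry, which also uses $\kappa$.

Section 2 collects three estimates for a single sweep. Section 3 derives the upper bounds, and Section 4 constructs the slow matrices. Section 5 relates the arguments to earlier work.

## 2. Iteration Matrices and Their Energy Loss

Let $a_j^T$ be the $j$th row of $A$ and let $u_j=a_j/\|a_j\|$. Note that $\|a_j\|^2=d_j\le\alpha$. A sweep from $y_0=y$ consists of the steps

$$y_j=(I-wu_ju_j^T)y_{j-1},\qquad j=1,\dots,n,\tag{7}$$

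and ends at $y_n=F_wy$. We also use (7) with $w=2$, where the steps are reflections.

For $0<w<2$ define

$$s=\frac{2w}{2-w},\qquad m_j=\frac{y_{j-1}+y_j}2,\qquad p_j=u_j^Tm_j.$$

The number $s$ ranges over $(0,\infty)$, and we often specify $w$ through $s$. Since $p_j=(1-w/2)u_j^Ty_{j-1}$, we have

$$y_j-y_{j-1}=-sp_ju_j,\qquad E_w(y):=\|y\|^2-\|F_wy\|^2=2s\sum_jp_j^2.\tag{8}$$

Thus the energy loss $E_w$ is a nonnegative quadratic form. Two consequences of the Cauchy–Schwarz inequality will be used repeatedly. The first is

$$\sum_j\|y_j-y_{j-1}\|=s\sum_j|p_j|\le\big(nsE_w(y)/2\big)^{1/2}.\tag{9}$$

The second is that, for any vector $e$,

$$\big(e^T(y-F_wy)\big)^2\le\tfrac12\,s\,X(e)\,E_w(y),\qquad X(e):=\sum_j(u_j^Te)^2.\tag{10}$$

**Lemma 2.** *Let $d_{\max}=\max_jd_j$. Then, for every $y$,*

$$\|Ay\|^2\le(d_{\max}/s+\alpha ns)\,E_w(y).\tag{11}$$

*In particular, $\|F_w\|<1$.*

*Proof.* By (8),

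$$a_j^Ty=d_j^{1/2}p_j+\sum_{i<j}sp_i\,a_j^Tu_i+\tfrac12sp_j\,a_j^Tu_j.\tag{12}$$

The first terms form a vector of squared norm at most $d_{\max}E_w(y)/(2s)$. In the remaining terms, the vector that multiplies $sp_i$ is dominated entrywise, in absolute value, by $Au_i$. Its norm is therefore at most $\sqrt\alpha$. By (9), the remaining terms form a vector of squared norm at most $\alpha nsE_w(y)/2$. Now use $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$. □

The next lemma says that sweeps with comparable parameters stay close unless both lose energy.

**Lemma 3.** *Let $y_j$ and $y_j'$ be generated from the same vector $y$ with the parameters $w$ and $w'$. Then, for every $j$,*

$$\|y_j-y_j'\|^2\le\frac{(s-s')^2}{4ss'}\min\{E_w(y),E_{w'}(y)\}.\tag{13}$$

*Proof.* Put $\delta_j=y_j-y'_j$. By (8),

$$\|\delta_j\|^2-\|\delta_{j-1}\|^2=-2(sp_j-s'p_j')(p_j-p_j')\le\frac{(s-s')^2}{2s}\,(p_j')^2,$$

where we maximized over $p_j$. Summation gives (13) with $E_{w'}(y)$ in place of the minimum. The bound with $E_w(y)$ follows by symmetry. □

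Estimate (10) is useful when $s$ is small. Its counterpart for large $s$ comes from closed orbits of reflections.

**Lemma 4.** *Suppose that $F_2e=e$. Let $c_0=e$, $c_j=(I-2u_ju_j^T)c_{j-1}$, and $Y(e)=\sum_j\|c_j-c_{j-1}\|^2$. Then, for all $y$ and all $0<w<2$,*

$$\big(e^T(y-F_wy)\big)^2\le\tfrac12\min\{sX(e),\,Y(e)/s\}\,E_w(y).\tag{14}$$

*Proof.* Write $c_j-c_{j-1}=\xi_ju_j$. Since $u_j^T(c_j+c_{j-1})=0$,

$$c_j^Ty_j-c_{j-1}^Ty_{j-1}=(c_j-c_{j-1})^Tm_j+\tfrac12(c_j+c_{j-1})^T(y_j-y_{j-1})=\xi_jp_j.$$

As $c_n=c_0=e$, it follows that $e^T(F_wy-y)=\sum_j\xi_jp_j$. The square of this sum is at most $Y(e)E_w(y)/(2s)$. Together with (10), this proves (14). □

## 3. Upper Bounds on the Convergence Factor

Throughout this section $\ell=\lceil\log_2n\rceil$. We need the triangular truncation estimate used in [1, 5],

$$\|L\|\le\alpha\ell/2.\tag{15}$$

To see it, halve the index set repeatedly. This writes $-L$ as a sum of $\ell$ matrices. Each consists of submatrices of $G-\frac\alpha2I$ that occupy disjoint rows and disjoint columns, so each has norm at most $\alpha/2$.

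**Theorem 5.** *For $w=2/(1+2\sqrt n)$,*

$$\|F_w\|^2\le1-\frac1{2\kappa\sqrt n}.\tag{16}$$

*If $G$ is positive definite, there is also a parameter $w$ with $\|F_w\|^2\le1-1/(\kappa^{3/2}(\ell+1))$.*

*Proof.* The stated parameter corresponds to $s=n^{-1/2}$, and (11) gives $\beta\|y\|^2\le2\alpha\sqrt n\,E_w(y)$.

For the second claim, write (12) as $Ay=D^{1/2}p+s(D/2-L)D^{-1/2}p$. In the definite case $d_j\ge\beta$, so (8) and (15) give

$$\beta\|y\|^2\le\frac\alpha s\Big(1+\frac{s^2\kappa(\ell+1)^2}4\Big)E_w(y).$$

Take $s=2/(\sqrt\kappa\,(\ell+1))$. □

This proves the right inequality in (6). We now lower the exponent by mixing parameters of different sizes.

**Theorem 6.** *Choose the parameters of the sweeps independently, taking $s=n^{-1/3}16^{-l}$ with probability $2^{-l-1}$, $l=0,1,2,\dots$. Then, for all $y$ and $k$,*

$$\mathbb E\|Q_ky\|^2\le\Big(1-\frac1{48\kappa n^{1/3}}\Big)^k\|y\|^2.\tag{17}$$

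*Moreover, $\eta^2\le1-1/(48\kappa n^{1/3})$ with probability one.*

*Proof.* For any vectors $v_0=0,v_1,\dots,v_n$, summation by parts gives

$$\begin{aligned}\sum_j(a_j^Tv_j)^2&=\sum_i(v_i-v_{i-1})^T\Big(\sum_{j\ge i}a_ja_j^T\Big)(v_i+v_{i-1})\\&\le2\alpha\max_i\|v_i\|\sum_i\|v_i-v_{i-1}\|.\end{aligned}\tag{18}$$

Fix $y$. Let $m_j^{(l)}$ and $E_l$ be the midpoints and the energy loss of the sweep from $y$ with $s_l=n^{-1/3}16^{-l}$. Let $h_l\in\mathbb R^n$ have the entries $a_j^Tm_j^{(l)}$. Then $h_l\to Ay$ as $l\to\infty$, and (8) gives $\|h_0\|^2\le\alpha n^{1/3}E_0/2$.

Put $v_j=m_j^{(l)}-m_j^{(l+1)}$ for $j\ge1$. By Lemma 3,

$$\max_j\|v_j\|\le\tfrac{15}8\min\{E_l,E_{l+1}\}^{1/2}.$$

The total variation of $(v_j)$ is at most the sum of the lengths of the two sweeps. Hence (9) gives

$$\sum_j\|v_j-v_{j-1}\|\le\frac{n^{1/3}}{\sqrt2}\big(4^{-l}E_l^{1/2}+4^{-l-1}E_{l+1}^{1/2}\big).$$

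Since $15/(4\sqrt2)<3$, we obtain from (18) that

$$\|h_l-h_{l+1}\|^2\le3\alpha n^{1/3}\big(4^{-l}E_l+4^{-l-1}E_{l+1}\big).$$

Taking square roots and summing,

$$\|Ay\|\le\|h_0\|+\sum_{l\ge0}\|h_l-h_{l+1}\|\le\big(48\alpha n^{1/3}\big)^{1/2}\sum_{l\ge0}2^{-l-1}E_l^{1/2}.$$

Jensen's inequality now yields $\beta\|y\|^2\le48\alpha n^{1/3}\sum_l2^{-l-1}E_l$. This is (17) for $k=1$, and independence gives it for all $k$.

Finally, let $q=1-1/(48\kappa n^{1/3})$. Then $\mathbb E\|Q_k\|_F^2\le rq^k$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\|Q_k\|^2\le k^2rq^k$ for all large $k$. □

In the definite case the power of $n$ can be removed by holding each parameter for many sweeps.

**Theorem 7.** *Let $G$ be positive definite and let $T=\lceil2\kappa(\ell+3)\rceil$. Divide the sweeps into groups of $T$. For each group choose $l$ independently and uniformly from $\{0,\dots,\ell\}$, and use $s=2^{-l}$ throughout the group. Then*

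$$\mathbb E\|Q_{iT}\,y\|^2\le\Big(1-\frac1{64(\ell+1)^2}\Big)^i\|y\|^2\tag{19}$$

*for all $y$ and $i$. Almost surely, the sweep count is $O(\kappa\log^3n)$.*

*Proof.* Let $\|y\|=1$. Write $F_{(l)}$ for the iteration matrix with $s=2^{-l}$, and put $\Delta_l=1-\|F_{(l)}^Ty\|^2$, where the exponent is the integer $T$. Applying Lemma 3 to the list of rows repeated $T$ times gives

$$\|F_{(l)}^ky-F_{(l+1)}^ky\|\le\Delta_l^{1/2},\qquad0\le k\le T,\quad 0\le l<\ell.\tag{20}$$

Consider the smallest parameter, $s=2^{-\ell}\le1/n$. Let $E$ be its energy loss and put $z_k=F_{(\ell)}^ky$. Since $\sum_{k<T}E(z_k)=\Delta_\ell$, one of these iterates, say $z$, satisfies $E(z)\le\Delta_\ell/T$. Apply Lemma 2 to $D^{-1/2}A$, which has unit rows and squared norm at most $n$. This gives

$$X(z)\le(1/s+n^2s)E(z)\le2\Delta_\ell/(sT).$$

By (10), for $0\le k\le T$,

$$|z^T(z_k-z)|\le(\Delta_\ell/T)^{1/2}\sum_{i<T}E(z_i)^{1/2}\le\Delta_\ell.$$

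Therefore $\|z_k-z\|^2=\|z_k\|^2-\|z\|^2-2z^T(z_k-z)\le3\Delta_\ell$. As $z_0=y$, we get $\|z_k-y\|\le4\Delta_\ell^{1/2}$. Combining this with (20),

$$\|F_{(0)}^ky-y\|\le4\sum_{l=0}^\ell\Delta_l^{1/2},\qquad0\le k\le T.\tag{21}$$

We now use definiteness. The matrix $A$ is invertible, and $s=1$ means $w=2/3$. By (3) and (15),

$$\|(I-F_{(0)})^{-1}\|=\|A^{-1}B_{2/3}A^{-T}\|\le\kappa(\ell+3)/2.$$

The average $\bar y=T^{-1}\sum_{k<T}F_{(0)}^ky$ satisfies $\|(I-F_{(0)})\bar y\|\le2/T$, so $\|\bar y\|\le1/2$. Then (21) forces $\sum_l\Delta_l^{1/2}\ge1/8$, and the mean of the $\Delta_l$ is at least $1/(64(\ell+1)^2)$. This proves (19). The almost sure statement follows as in Theorem 6. □

## 4. Matrices That Force Slow Convergence

We first turn estimates like (14) into lower bounds. Part (a) below serves for a fixed parameter. Part (b) gives one indefinite quadratic form that decays slowly under every parameter.

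**Lemma 8.** *Let $r\ge2$ and let $e$ be a unit vector. Suppose that, for each $w\in(0,2)$,*

$$\big(e^T(y-F_wy)\big)^2\le\varepsilon(w)E_w(y)\quad\text{for all }y.\tag{22}$$

*(a) Then $\rho(F_w)\ge1-2r\varepsilon(w)$.*

*(b) Suppose in addition that, for each $w\in(0,2)$,*

$$E_w(v)\ge40\,\varepsilon(w)\|v\|^2\quad\text{for all }v\perp e.\tag{23}$$

*Then every sequence of parameters satisfies $\|Q_ke\|^2\ge\prod_{i=1}^k(1-10\varepsilon(w_i))$.*

*Proof.* We omit $w$ from the notation.

(a) Let $W=(I+F)(I-F)^{-1}$. For every $x$ we have $x^TWx=E((I-F)^{-1}x)\ge0$. Taking $y=(I-F)^{-1}e$ in (22) gives

$$1\le\varepsilon\,e^TWe\le\varepsilon\operatorname{tr}W\le\frac{2r\varepsilon}{1-\rho(F)}.$$

(b) Since $E(e)\le2e^T(e-Fe)$, inequality (22) gives $E(e)\le4\varepsilon$. Write $y=te+v$ with $v\perp e$. From $E(v)\le2E(y)+2t^2E(e)$ and (23),

$$E(y)\ge20\varepsilon\|v\|^2-4\varepsilon t^2.$$

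Define $\Phi(y)=2(e^Ty)^2-\|y\|^2=t^2-\|v\|^2$. By (22), $(e^TFy)^2\ge t^2-2|t|(\varepsilon E(y))^{1/2}$. Hence

$$\Phi(Fy)-\Phi(y)\ge E(y)-4|t|\big(\varepsilon E(y)\big)^{1/2}\ge\tfrac12E(y)-8\varepsilon t^2\ge-10\varepsilon\,\Phi(y).$$

Condition (23) implies $40\varepsilon\le1$, so this inequality can be iterated. Finally, $\Phi(e)=1$ and $\Phi(y)\le\|y\|^2$. □

Two elementary facts are used in the constructions.

- If $G$ is block diagonal, then $A$ and $F_w$ can be taken block diagonal. In particular, an example can be padded to a larger order with a block $\alpha I$. This preserves $\kappa$, the nullity, and the lower bounds.
- If $c\ne c'$ are unit vectors, the reflection associated with a row parallel to $c'-c$ maps $c$ to $c'$. Thus the chords of a closed polygon on the unit sphere supply an orbit for Lemma 4.

**Theorem 9.** *For every $n\ge8$ and $\kappa\ge1$ there is a singular positive semidefinite matrix of order $n$, with positive diagonal and condition number $\kappa$, such that*

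$$\rho(F_w)\ge1-\frac{88}{\kappa\sqrt n}\quad\text{for all }0<w<2.\tag{24}$$

*Proof.* Let $e,f$ be an orthonormal basis of $\mathbb R^2$, let $M\ge1$ be an integer, and let $0<\theta\le\pi/2$. Move the point $e\cos\phi+f\sin\phi$ from $\phi=0$ to $\theta$, then to $-\theta$, and back to $0$, in $4M$ steps of angle $\theta/M$. Let the rows of $A_M$ be the unit vectors along the successive chords. Then $F_2e=e$, and by symmetry

$$A_M^TA_M=4M\big(\mu\,ee^T+(1-\mu)ff^T\big),\qquad\mu=\frac1M\sum_{j=1}^M\sin^2\frac{(j-\frac12)\theta}M.$$

The number $\mu$ tends to $0$ with $\theta$ and equals $1/2$ at $\theta=\pi/2$. Choose $\theta$ so that $\mu=1/(\kappa+1)$. Then $G_M=A_MA_M^T/M$ has the nonzero eigenvalues $4/(\kappa+1)$ and $4\kappa/(\kappa+1)$, whatever the value of $M$.

The inequality $\sin\phi\ge2\phi/\pi$ gives $\mu\ge\frac{4\theta^2}{\pi^2}\big(\frac13-\frac1{12M^2}\big)\ge\theta^2/\pi^2$. Consequently,

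$$X(e)\le4M/\kappa,\qquad Y(e)\le4\theta^2/M\le4\pi^2/(\kappa M).$$

Take $M=\lfloor n/4\rfloor-1\ge n/12$ and pad $G_1\oplus G_M$ to order $n$. Apply Lemmas 4 and 8(a) to each block, using $X$ for the first and $Y$ for the second. This gives

$$1-\rho(F_w)\le\frac8\kappa\min\Big\{s,\frac{\pi^2}{Ms}\Big\}\le\frac{8\pi}{\kappa\sqrt M}<\frac{88}{\kappa\sqrt n}.\qquad\square$$

For large $n$, (24) contradicts (5). When $\kappa=1$, the matrix is a multiple of an orthogonal projector. Estimate (5) also fails in the definite case, where the next result matches Theorem 5 up to a factor $O(\log n)$.

For a symmetric matrix $S$, let $K(S)$ be the skew-symmetric matrix with entries $\operatorname{sign}(i-j)S_{ij}$. Then

$$2B_w=(2/s)D+G+K(G).\tag{25}$$

**Theorem 10.** *For every $n\ge n_0$ and $\kappa\ge1$ there is a positive definite matrix of order $n$ and condition number $\kappa$ such that*

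$$\rho(F_w)\ge1-\frac C{\kappa\min\{\kappa,n\}^{1/2}}\quad\text{for all }0<w<2.\tag{26}$$

*Proof.* For bounded $\kappa$ the claim is trivial once $C$ is large. We may therefore assume that $M=\min\{\lfloor\kappa\rfloor-1,n-2\}$ exceeds a large absolute constant. Put $\gamma=(\kappa-1)/M\ge1$ and pad the direct sum of

$$G'=\frac12\begin{pmatrix}\kappa+1&\kappa-1\\\kappa-1&\kappa+1\end{pmatrix},\qquad G''=I_M+\gamma\mathbf 1\mathbf 1^T.$$

Both blocks have only the eigenvalues $1$ and $\kappa$.

For $G'$, a unit eigenvector $e$ of $A^TA$ with eigenvalue $1$ has $X(e)=2/(\kappa+1)$. By (10) and Lemma 8(a), $\rho(F_w)\ge1-4s/\kappa$. This proves (26) when $s\le M^{-1/2}$.

Let $s\ge M^{-1/2}$ and consider $G''$, with $A=(G'')^{1/2}$. By (3) and (25),

$$W=(I+F_w)(I-F_w)^{-1}=V+S,\qquad V=\frac{2(1+\gamma)}sA^{-2},\quad S=A^{-1}K(G'')A^{-1}.$$

Here $V$ is positive definite with $\|V\|\le4\kappa M^{-1/2}$, and $S$ is skew-symmetric with $\|S\|_F\le\kappa$. Thus $\|W\|_F\le5\kappa$.

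The vector $x$ with entries $\exp(2\pi\mathrm ij/M)$ satisfies $Ax=x$. Summing a geometric series gives $|x^*Sx|/x^*x=\gamma\cot(\pi/M)$. Hence $\|S\|\ge\kappa/4$ for large $M$. In the Schatten 4-norm we therefore have $\|V\|_{(4)}\le16M^{-1/4}\|S\|_{(4)}$. Expanding $(V+S)^4$ and applying Hölder's inequality gives, for large $M$,

$$\operatorname{tr}W^4\ge\big(2-(1+16M^{-1/4})^4\big)\|S\|_{(4)}^4\ge\kappa^4/512.$$

Schur's inequality gives $\operatorname{tr}W^4\le\rho(W)^2\|W\|_F^2$. So $W$ has an eigenvalue $\mu$ with $|\mu|^2\ge\kappa^2/12800$, and $0<\operatorname{Re}\mu\le\|V\|$. The corresponding eigenvalue $\lambda=(\mu-1)/(\mu+1)$ of $F_w$ satisfies

$$1-|\lambda|^2=\frac{4\operatorname{Re}\mu}{|\mu+1|^2}\le\frac C{\kappa\sqrt M}.\qquad\square$$

Appending a $2\times2$ block with all entries $1/2$ gives a bound of the same form for matrices with exactly one zero eigenvalue.

In the last two theorems different blocks are slow for different parameters. To defeat every sequence we need one vector that is slow for all parameters at once. By (14), it should have both $X(e)$ and $Y(e)$ small. We arrange this with a few long rows, which determine the smallest nonzero eigenvalue, and many short rows, which steer the orbit onto the hyperplane of each long row just before that row is used.

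**Theorem 11.** *For every $n\ge n_0$ and $\kappa\ge1$ there are a positive semidefinite matrix of order $n$, with positive diagonal and condition number $\kappa$, and a unit vector $e$ such that*

$$\|Q_ke\|^2\ge\Big(1-\frac C{\kappa n^{1/3}}\Big)^k\tag{27}$$

*for all $k$ and all $w_1,\dots,w_k\in(0,2)$.*

*Proof.* Let $R\ge3$ be an integer, and let $e,f_1,\dots,f_R$ be an orthonormal basis of $\mathbb R^{R+1}$. Define $\theta\in(0,\pi/2)$, $\sigma$, and $d$ by

$$\sigma=\sin\theta=\big(2/(\kappa R)\big)^{1/2},\qquad d=1/(5R^2).$$

For a unit vector $v\perp e$, put $c(v)=e\cos\theta+\sigma v$. Let $v_1,\dots,v_{2R}$ be the list

$$f_1,\dots,f_R,\ -f_2,\dots,-f_R,\ -f_1.$$

Consecutive members of this list are orthogonal.

*The rows.* Form a closed polygon on the unit sphere as follows.

1. Go from $e$ to $c(v_1)$ along a great circle, in $R$ steps of angle $\theta/R$.
2. For $i=1,\dots,2R-1$, follow the quarter circle $c(v_i\cos\phi+v_{i+1}\sin\phi)$, $0\le\phi\le\pi/2$, in $R^2$ equal steps.
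3. Return from $c(v_{2R})$ to $e$ along a great circle, in $R$ steps of angle $\theta/R$.

Each step contributes a *short row* of squared length $d$, parallel to its chord. On arrival at $c(v_i)$, $i=1,\dots,2R$, insert the *long row* $-\sigma e+v_i\cos\theta$. It has length one and is orthogonal to $c(v_i)$.

Let $S$ be the sum of $aa^T$ over all these rows $a$. The rows from stage 2 are orthogonal to $e$. The other rows are permuted, up to sign, by the map that fixes $e$ and negates $e^\perp$. Hence $Se=\beta e$ for some $\beta$. The long rows contribute $2R\sigma^2=4/\kappa$ to $\beta$, and stages 1 and 3 contribute at most $2Rd\sigma^2$. Thus

$$4/\kappa\le\beta\le5/\kappa.$$

On $e^\perp$ the long rows contribute $2\cos^2\theta\,I$. Each quarter circle contributes at most $dR^2$ times the projector onto a coordinate plane, and each $f_i$ lies in at most four of these planes, counted with multiplicity. So the eigenvalues $\nu_1,\dots,\nu_R$ of $S$ on $e^\perp$ are at most $2+d(4R^2+2R)\le3$. Let $g_1,\dots,g_R$ be corresponding orthonormal eigenvectors.

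Put $\alpha=\kappa\beta\in[4,5]$. In front of all the other rows, place $R$ consecutive copies of the list of *damping rows*

$$\big((\alpha-\nu_i)/R\big)^{1/2}g_i,\qquad i=1,\dots,R.$$

The resulting matrix $A$ has $N=2R^3+4R\le3R^3$ rows, all of squared length at least $d$, and

$$A^TA=\beta\,ee^T+\alpha(I-ee^T).\tag{28}$$

So $G=AA^T$ has condition number exactly $\kappa$.

*Verification of (22).* The reflections of the damping rows fix $e$. Those of the short rows carry it around the polygon, and each long row fixes the current vertex. Hence $F_2e=e$. Only the long rows and the rows of stages 1 and 3 contribute to $X(e)$. Using $\theta\le\pi\sigma/2$, we obtain

$$X(e)\le4R\sigma^2=\frac8\kappa,\qquad Y(e)\le2R\Big(\frac\theta R\Big)^2+2R^3\Big(\frac{\pi\sigma}{2R^2}\Big)^2\le\frac{20}{\kappa R^2}.\tag{29}$$

Put

$$\psi=\min\{Rs,1/(Rs)\}\le1.$$

By Lemma 4, (22) holds with $\varepsilon(w)=10\psi/(\kappa R)$.

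*Verification of (23).* The damping rows multiply any $v\perp e$ by $(1-w)^R$, and the later steps do not increase its norm. With $t=\min\{s/2,2/s\}$ we have $|1-w|=(1-t)/(1+t)\le\exp(-2t)$ and $4Rt\ge\psi$. Therefore

$$E_w(v)\ge\big(1-\exp(-\psi)\big)\|v\|^2\ge\tfrac12\psi\|v\|^2.$$

This gives (23) whenever $\kappa R\ge800$. Lemma 8(b) then yields $\|Q_ke\|^2\ge(1-100/(\kappa R))^k$. Take $R=\lfloor(n/3)^{1/3}\rfloor$, which is at least 800 for $n\ge n_0$, and pad to order $n$. □

This matrix has a large null space, but the closed orbit uses only one null vector. When $\kappa\ge n$, all the others can be removed.

**Theorem 12.** *If $\kappa\ge n\ge n_0$, the matrix in Theorem 11 can be chosen to have exactly one zero eigenvalue.*

*Proof.* We first describe closed orbits algebraically. For any factorization $G=AA^T$ and any vectors $e,z$, the points $c_j=e+\sum_{i\le j}z_ia_i$ satisfy

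$$\tfrac12a_j^T(c_{j-1}+c_j)=\big(Ae+\tfrac12(G+K(G))z\big)_j.$$

They therefore form a closed orbit of the reflections if and only if

$$Gz=0,\qquad Ae+\tfrac12K(G)z=0.\tag{30}$$

In that case $Y(e)=z^TDz$. Recall also that $X(e)=\|D^{-1/2}Ae\|^2$.

Now let $G=AA^T$ be the $N\times N$ matrix of the preceding proof, with $R=\lfloor n^{1/3}/100\rfloor\ge3$. Then $\kappa\ge10^6R^3$, and in particular $\beta<d$. Let $z\ne0$ describe the orbit of $e$. By (29), $\|z\|^2\le Y(e)/d\le100/\kappa$.

Let the columns of $U$ be an orthonormal basis of $\operatorname{Null}(G)\cap z^\perp$, and put

$$P=UU^T,\qquad\tilde A=[\,A,\ \sqrt d\,U\,],\qquad\tilde G=\tilde A\tilde A^T=G+dP.$$

The null space of $\tilde G$ is spanned by $z$. Its nonzero eigenvalues are $\beta$, $d$, and $\alpha$, so its condition number is $\kappa$. Its diagonal satisfies $D\le\tilde D\le2D$. We extend $e$ by zeros. It is then an eigenvector of $\tilde A^T\tilde A$ for the simple eigenvalue $\beta$.

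Since $K(P)$ is skew-symmetric, $K(P)z$ lies in $z^\perp$, which is the range of $\tilde A$. Define $q$ by

$$\tilde Aq=-\tfrac d2K(P)z.$$

Then $e+q$ and $z$ satisfy (30) for $\tilde G$. The correction $q$ is small. Indeed, $I-P$ is a projector of rank $R+2$, so $\|K(P)\|\le\|I-P\|_F=\sqrt{R+2}\le R$. Hence

$$\|\tilde Aq\|\le\frac1{R\sqrt\kappa},\qquad\|q\|\le\frac{\|\tilde Aq\|}{\sqrt\beta}\le\frac12.$$

The unit vector $\tilde e=(e+q)/\|e+q\|$ thus has a closed orbit for the new rows, with

$$X(\tilde e)\le\frac{4(\sqrt8+\sqrt5)^2}\kappa\le\frac{160}\kappa,\qquad Y(\tilde e)\le4z^T\tilde Dz\le\frac{160}{\kappa R^2}.$$

By Lemma 4, (22) holds for $\tilde G$ and $\tilde e$ with $\varepsilon(w)=80\psi/(\kappa R)$.

Let $v\perp\tilde e$. Then $|e^Tv|=|q^Tv|\le\|v\|/2$, so $\|\tilde Av\|^2\ge\frac34d\|v\|^2$. On the other hand, Lemma 2 gives

$$\|\tilde Av\|^2\le5\,(1/s+3R^3s)\,E_w(v)\le\frac{20R^2}\psi E_w(v).$$

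Since $\kappa\ge10^6R^3$, it follows that

$$E_w(v)\ge\frac{3\psi}{400R^4}\|v\|^2\ge40\,\varepsilon(w)\|v\|^2.$$

Lemma 8(b) yields $\|Q_k\tilde e\|^2\ge(1-800/(\kappa R))^k$. Padding to order $n$ completes the proof. □

## 5. Concluding Remarks

Several ingredients have earlier sources. The passage to $F_w$ follows Dax [1], and (15) is the estimate behind Oswald's bound [5]. The quantity $s$ is the step size in the interpretation of SOR as a discrete gradient method, due to Miyatake, Sogabe, and Zhang [3], who also proposed rules for varying it between sweeps [4]. Theorem 11 limits what any such rule can guarantee on semidefinite systems. Slowly turning rows in the plane are a classical slow example for Kaczmarz's method; see [7]. Moving a vector along a curve by many projections, with little loss of norm, is also central to the work of Kopecká and Müller [2]. The block $G''$ in Theorem 10 is, up to a scalar, the matrix that Sun and Ye [8] analyzed for $w=1$.

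Our examples do not conflict with the bounds for unit diagonal in [1, 5–7]. They show that the normalization is an essential hypothesis. Without it the factor $\log n$ becomes $n^{1/2}$, and varying the parameter reduces it to $n^{1/3}$ but no further.

Theorems 7 and 12 locate a difference between definite and semidefinite systems that the worst-case order for a fixed parameter does not show when $\kappa\ge n$. With independent rows, the steps of a sweep cannot cancel exactly, and $\|(I-F_{2/3})^{-1}\|=O(\kappa\log n)$. One dependence among the rows allows a closed orbit, which can keep the same vector slow for every parameter.

Two questions are left open. We do not know the best power of the logarithm in Theorem 7, nor the optimal sweep count with varying parameters for matrices with exactly one zero eigenvalue when $\kappa$ is much smaller than $n$.
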